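# LOWER BOUNDS FOR AUTOMATIC RESTARTS OF THE CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

Suppose that the conjugate gradient method reaches a level set on which the objective function is a strictly convex quadratic, whose second derivative matrix has $q$ distinct eigenvalues. An immediate steepest descent restart would finish the calculation in $q$ iterations, but an algorithm has to discover that the restart is needed. We study the cost of this discovery for deterministic methods that use exact line searches and that reproduce the conjugate gradient iterates on quadratic functions. When there are $n\ge 2q$ variables, no procedure that restarts from the vectors of the latest iteration can guarantee fewer than $3q-1$ iterations, whatever test it uses. Keeping any fixed number of linear combinations of gradients does not improve the factor three as $n\to\infty$. The bound $3q-1$ is attained in exact arithmetic by a test that needs one extra vector. In contrast, Powell's algorithm can go for $n$ iterations without a restart when $q=2$. Further, there is one function on which convergence is only linear for every such method that sees just its last $n-2$ steps.

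## 1. The restart problem

Let $F$ be a continuously differentiable function of $n$ variables with bounded level sets, and let $F^*$ be its least value. We consider iterations $x_{k+1}=x_k+\lambda_kd_k$, where $x_{k+1}$ minimizes $F$ on the line through $x_k$ with direction $d_k$. Arithmetic is exact and norms are Euclidean. We write $g_k=\nabla F(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The conjugate gradient method takes $d_1=-g_1$ and

$$d_k=-g_k+\beta_kd_{k-1},\qquad k\ge2, \tag{1.1}$$

with either the Fletcher–Reeves factor

$$\beta_k=\|g_k\|^2/\|g_{k-1}\|^2 \tag{1.2}$$

or the Polak–Ribière factor

$$\beta_k=g_k^Ty_{k-1}/\|g_{k-1}\|^2. \tag{1.3}$$

We use the following classical facts [5]. If $F$ is a strictly convex quadratic, then $x_{k+1}$ minimizes $F$ on $x_1+\operatorname{span}\{g_1,\dots,g_k\}$, and

$$g_j^Tg_k=0\quad(j<k),\qquad g_j^Td_k=-\|g_k\|^2\quad(j\le k). \tag{1.4}$$

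The number of iterations is at most the number of distinct eigenvalues of $\nabla^2F$.

If $F$ becomes quadratic only after some iterations, then termination is usually lost. Crowder and Wolfe [2] give an example of linear convergence in three variables, and Powell [10] shows that such behaviour is typical. The remedy is to restart, and Powell [11] proposes to let the objective function decide when. His algorithm uses Beale's [1] direction

$$d_k=-g_k+\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}\,d_{k-1}+\frac{g_k^Ty_t}{d_t^Ty_t}\,d_t, \tag{1.5}$$

where the last term is omitted if $k=t+1$. Initially $t=1$. A restart sets $t=k-1$, and it is made if $k-t\ge n$ or if one of the conditions

$$|g_{k-1}^Tg_k|<0.2\|g_k\|^2,\qquad \bigl|\,d_k^Tg_k+\|g_k\|^2\bigr|\le0.2\|g_k\|^2 \tag{1.6}$$

fails. Two aims are stated at the end of Section 3 of [11]. A calculation on a quadratic function should be left undisturbed. On the other hand, restarts should come early when symmetry or clustering of eigenvalues makes short cycles appropriate. We ask how well any algorithm can meet both aims.

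By a *method* we mean any deterministic rule that obtains $d_k$ from the data $x_j,F(x_j),g_j$ $(j\le k)$. It is *consistent* if it generates the conjugate gradient iterates on every strictly convex quadratic. This expresses the first aim.

Consistency is forced if one asks for termination within $q$ iterations on all strictly convex quadratics that have $q$ distinct eigenvalues. Indeed, suppose that $x_1,\dots,x_k$ are conjugate gradient iterates for a quadratic with matrix $A$, and that $g_k\ne0$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{g_1,\dots,g_k\}$, and let $\alpha$ be a positive eigenvalue of $PAP$. The same data are given by a quadratic with matrix $PAP+\alpha(I-P)$. It has at most $k$ distinct eigenvalues and its minimizer is the next conjugate gradient iterate, so the $k$th search line must pass through that point.

To express the second aim, we say that $F$ is *quadratic from $x_T$ with $q$ eigenvalues* if there is a strictly convex quadratic $\Phi$, whose matrix has $q$ distinct eigenvalues, such that

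$$\{x:F(x)\le F(x_T)\}=\{x:\Phi(x)\le\Phi(x_T)\}$$

and $F=\Phi$ on this set. The *delay* is the least $N$ such that $x_{T+N}$ minimizes $F$. A method that was told $T$ could make the delay at most $q$.

Several later papers are related to this question. Dai and Yuan [3] show that Powell's algorithm can fail to converge on a nonconvex function. Hager and Zhang [4] monitor orthogonality to several recent directions, and Karimi and Vavasis [6] monitor accumulated sums.

The closest lower bound that we know is due to Kuruzov, Dorofeev and Gasnikov [8]. They consider exact minimization over $m$ recent gradients and steps, together with certain sums whose weights are fixed in advance. They prove that order $(\kappa/m)\log(1/\epsilon)$ iterations can be needed for accuracy $\epsilon$ when the condition number $\kappa$ is large compared with $m^2$. Their functions are strongly convex and are obtained by interpolation. For two methods with short memory they also give examples that are quadratic near the solution. We share with them the use of a scaled orbit of an orthogonal matrix. Our orbit is generated by a quadratic function for every $m$, in the least possible number of variables, and our storage bound allows the weights to depend on the data in any way.

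Section 2 gives the example on which all the lower bounds depend. In Section 3 it is applied to tests that look at recent iterations and to Powell's algorithm. Section 4 contains the main results, which show that a delay of about $3q$ cannot be avoided with a few vectors of storage. In Section 5 we find that the best possible delay of a restart procedure is achieved by a small change to the conditions (1.6).

## 2. An example that imitates a proper start

We construct two quadratic functions that give the same data on several consecutive iterations. On the first the conjugate gradient method is started properly. On the second it never terminates. Throughout, $0<\rho<1$ and

$$\sigma=(1-\rho^2)^{1/2},\qquad f_k=\rho^{2k}/(2\sigma^2).$$

Let $e_1,\dots,e_n$ be the coordinate vectors. Define unit vectors by $u_1=-e_1$ and $u_k=\rho u_{k-1}-\sigma e_k$ $(2\le k\le n)$, and set

$$\bar s_k=\rho^ku_k/\sigma\quad(1\le k\le n),\qquad \bar g_1=\rho\sigma e_1,\qquad \bar g_k=\rho^ke_k\quad(2\le k\le n).$$

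Let $\bar g_{n+1}=0$, $\bar x_1=0$ and $\bar x_{k+1}=\bar x_k+\bar s_k$. We have

$$\bar s_k=-\bar g_k+\rho^2\bar s_{k-1},\qquad 2\le k\le n. \tag{2.1}$$

Hence $\bar g_j^T\bar s_k$ is $-\rho^{2k}$ for $j\le k$, and it is zero for $j>k$. The vectors $\bar y_j=\bar g_{j+1}-\bar g_j$ therefore satisfy $\bar y_j^T\bar s_k=\rho^{2k}\delta_{jk}$. It follows that the matrix

$$B=\sum_{j=1}^n\rho^{-2j}\bar y_j\bar y_j^T \tag{2.2}$$

is positive definite and that $B\bar s_k=\bar y_k$. Thus the quadratic

$$G(x)=f_1+\bar g_1^Tx+\tfrac12x^TBx$$

has the value $f_k$ and the gradient $\bar g_k$ at $\bar x_k$. With exact searches, formulae (1.1) and (1.2) can be written as

$$d_k=-g_k+\frac{\|g_k\|^2}{|g_{k-1}^Ts_{k-1}|}\,s_{k-1}.$$

So (2.1) shows that the points $\bar x_k$ are the conjugate gradient iterates of $G$.

Now choose integers $T\ge2$ and $p\ge1$ such that $K=T+p-1\le n$. Let $V$ be the space with the orthonormal basis $u_{T-1},e_T,\dots,e_K$. It is also spanned by $\bar s_{T-1},\dots,\bar s_K$. Define an orthogonal transformation $Q$ of $V$ by

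$$\begin{aligned}
Qu_{T-1}&=\rho u_{T-1}-\sigma e_T,\\
Qe_k&=e_{k+1},\qquad T\le k<K,\\
Qe_K&=\sigma u_{T-1}+\rho e_T.
\end{aligned} \tag{2.3}$$

Let $A$ be a symmetric positive definite matrix that leaves $V$ invariant and satisfies

$$A=(I-\rho Q)(I-\rho Q^T)\quad\text{on }V. \tag{2.4}$$

Its restriction to $V^\perp$ is free for the moment. For every integer $k$, put

$$\hat g_k=(\rho Q)^{k-T}\bar g_T,\qquad \hat s_k=(\rho Q)^{k-T+1}\bar s_{T-1}.$$

The first line of (2.3) gives $\hat s_T=\bar s_T$. Therefore the equation

$$\hat s_k=-\hat g_k+\rho^2\hat s_{k-1} \tag{2.5}$$

holds for $k=T$, and multiplication by powers of $\rho Q$ extends it to all $k$. We have $\hat g_k=\bar g_k$ for $T\le k\le K$, and hence $\hat s_k=\bar s_k$ for $T-1\le k\le K$. The orthogonality of the basis of $V$ is preserved by powers of $Q$, which gives

$$\hat g_k^T\hat s_j=0\quad(1\le k-j\le p),\qquad \hat g_k^T\hat g_j=0\quad(1\le k-j\le p-1). \tag{2.6}$$

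Equation (2.5) states that $(I-\rho Q^T)\hat s_k=-\hat g_k$. Consequently

$$A\hat s_k=\hat g_{k+1}-\hat g_k\in\operatorname{span}\{\hat s_{k-1},\hat s_k,\hat s_{k+1}\}. \tag{2.7}$$

The second quadratic is

$$\Phi(x)=\tfrac12(x-x^*)^TA(x-x^*),\qquad x^*=\bar x_T-A^{-1}\bar g_T.$$

Its gradient at $\hat x_k=x^*+A^{-1}\hat g_k$ is $\hat g_k$, and (2.7) gives $\hat x_{k+1}-\hat x_k=\hat s_k$. In particular $\hat x_k=\bar x_k$ for $T-1\le k\le K+1$. By (2.5) and (2.6), the step $\hat s_k$ is an exact line search that reduces $\Phi$ by $\frac12\rho^{2k}$. Since $\hat x_k\to x^*$, we find $\Phi(\hat x_k)=f_k$. Moreover, (2.6) and convexity imply

$$\Phi(x)\ge f_k\quad\text{for all }x\in\hat x_k+\operatorname{span}\{\hat s_{k-p},\dots,\hat s_{k-1}\}. \tag{2.8}$$

When $p=1$, the sequence $\hat x_k$ is, up to scaling, Powell's example of slow progress of the Fletcher–Reeves method [11, Section 2]. When $p=2$ it is an example of the Crowder–Wolfe kind. For larger $p$ the useful feature is that $A$ has only about $p/2$ distinct eigenvalues on $V$.

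**Lemma 1.** *The restriction of $A$ to $V$ has exactly $\lfloor p/2\rfloor+1$ distinct eigenvalues. Each of them, $\alpha$ say, satisfies*

$$\max\{(1-\rho)^2,\ (1-\rho^2)/p\}\le\alpha\le(1+\rho)^2. \tag{2.9}$$

**Proof.** The vector $u_{T-1}$ is cyclic for $Q$, because $\hat s_{T-1},\dots,\hat s_K$ span $V$. Hence the eigenvalues of $Q$ are simple, and $e_T=-(Q-\rho I)u_{T-1}/\sigma$ is cyclic too. Applying $Q-\rho I$ to the equation $Q^pe_T=\sigma u_{T-1}+\rho e_T$ gives

$$(Q-\rho I)Q^pe_T=(\rho Q-I)e_T.$$

Thus every eigenvalue $z=e^{i\theta}$ of $Q$ satisfies

$$z^p(z-\rho)=\rho z-1. \tag{2.10}$$

This excludes $z=1$, and it excludes $z=-1$ when $p$ is odd. The corresponding eigenvalue of $A$ is $\alpha=|z-\rho|^2=1+\rho^2-2\rho\cos\theta$. Counting conjugate pairs among the $p+1$ eigenvalues of $Q$ proves the first assertion. The bounds $(1\pm\rho)^2$ are immediate.

If we multiply (2.10) by $z^{-1}-\rho$ and take imaginary parts, we obtain

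$$\alpha\sin p\theta=(1-\rho^2)\sin\theta.$$

Since $|\sin p\theta|\le p|\sin\theta|$, the remaining bound follows when $z\ne-1$. When $z=-1$ it holds because $\alpha=(1+\rho)^2$. $\square$

Next we join the two quadratics. Let $E=\{x:\Phi(x)\le f_T\}$, and let $L_k$ be the line through $\bar x_k$ and $\bar x_{k+1}$.

**Lemma 2.** *There is an infinitely differentiable function $F$ with bounded level sets such that*

(a) *$F=\Phi$ on a neighbourhood of $E$, and $F>f_T$ outside $E$;*

(b) *for $1\le k\le K$, we have $F(\bar x_k)=f_k$ and $\nabla F(\bar x_k)=\bar g_k$, and $\bar x_{k+1}$ is the unique minimizer of $F$ on $L_k$.*

*If $T=2$, one can take $F=\Phi$ outside an arbitrarily small ball about $\bar x_1$. Alternatively, for any $T$, one can take $F$ strongly convex, provided that all eigenvalues of $A$ lie in $[(1-\rho)^2,(1+\rho)^2]$ and $\rho\le\rho_0$, where $\rho_0>0$ is an absolute constant.*

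**Proof.** For $k\ge T$, statement (b) follows from (a) and the properties of $\Phi$. We take

$$F=\zeta G+(1-\zeta)\Phi, \tag{2.11}$$

where $\zeta$ is smooth and $0\le\zeta\le1$.

The lines $L_1,\dots,L_{T-1}$ lie in the affine set $H=\bar x_T+\operatorname{span}\{e_1,\dots,e_{T-1}\}$. At $\bar x_T$ both $G$ and $\Phi$ have the value $f_T$ and the gradient $\bar g_T$, which is orthogonal to $H$. Therefore both exceed $f_T$ at all other points of $H$.

Let $Z$ be the compact set that consists of $\bar x_1,\dots,\bar x_{T-1}$ and the points of $L_1,\dots,L_{T-2}$ where $\Phi\le f_1$. It does not contain $\bar x_T$, because $G\ge f_{T-1}$ on $Z$. We may therefore let $\zeta=1$ near $Z$, with compact support in the open set where both $G$ and $\Phi$ exceed $f_T$. This gives (a), and the required values and gradients.

On $L_k$, for $k\le T-2$, we have $G\ge f_{k+1}$ with equality only at $\bar x_{k+1}$, while $\Phi>f_1$ wherever $\zeta<1$. On $L_{T-1}$ the two quadratics coincide, because they have the same minimum at $\bar x_T$ and the same value at $\bar x_{T-1}$. Thus (b) holds. When $T=2$ the set $Z$ is the single point $\bar x_1$.

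For the convex version, note that (2.2) has the form $B=YY^T$, where $Y$ has the diagonal $(\sigma,1,\dots,1)$, has $-\rho$ on the subdiagonal, and is zero elsewhere. Hence $\|B-I\|$ and $\|A-I\|$ are $O(\rho)$, with absolute constants. Let $\Delta=\|\bar s_{T-1}\|$, and in (2.11) take $\zeta(x)=\eta(\|x-\bar x_T\|/\Delta)$. Here $\eta$ is a fixed smooth function that is zero on $[0,\frac12]$ and one on $[\frac34,\infty)$. Since

$$G(x)-\Phi(x)=\tfrac12(x-\bar x_T)^T(B-A)(x-\bar x_T),$$

the product rule gives $\|\nabla^2F-I\|=O(\rho)$ everywhere. So $F$ is strongly convex for small $\rho$.

The set $E$ contains $\bar x_T$, and its diameter is at most $2\rho\Delta/(1-\rho)$, which is less than $\Delta/2$ when $\rho<1/5$. Thus $F=\Phi$ near $E$, and convexity gives (a). All the products $\bar s_i^T\bar s_j$ are positive, so $\|\bar x_k-\bar x_T\|\ge\Delta$ for $k<T$. Hence $F=G$ near these points, and convexity gives (b). $\square$

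The functions $F$ and $G$ supply identical data at $\bar x_1,\dots,\bar x_K$. By induction, every consistent method that is applied to $F$ from $\bar x_1$ generates

$$x_k=\bar x_k,\qquad 1\le k\le K+1. \tag{2.12}$$

Further, $F^*=0$, and $F$ is quadratic from $x_T$. Unless another choice is stated, we let $A$ act on $V^\perp$ as multiplication by its least eigenvalue on $V$.

## 3. Tests that use recent iterations

The first of the conditions (1.6) compares $g_k$ with one previous gradient, and an obvious way of strengthening it is to use more of them. We say that a method has *window $m$* if $d_k$ depends only on the list of data $x_j,F(x_j),g_j$ for $\max\{1,k-m\}\le j\le k$. The dependence may be discontinuous. For example, the limited memory BFGS method [9], with $m$ pairs and an initial matrix that is a multiple of $I$ calculated from these pairs, has window $m$. It is consistent when line searches are exact [7].

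**Theorem 1.** *Let $1\le m\le n-2$ and $\kappa>1$, and let*

$$\rho=\max\left\{\frac{\kappa-m-1}{\kappa+m+1},\ \frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right\}. \tag{3.1}$$

*There are a starting point $x_1$ and a smooth function $F$ such that every consistent method with window $m$ gives*

$$F(x_{k+1})-F^*=\rho^2\,[F(x_k)-F^*]>0 \tag{3.2}$$

*for all $k\ge1$. Outside an arbitrarily small ball about $x_1$, the function $F$ is a strictly convex quadratic with condition number at most $\kappa$ and with $\lfloor(m+3)/2\rfloor$ distinct eigenvalues. If the method may also use the iteration number, then (3.2) holds for $k\le n$.*

*When $\rho\le\rho_0$, one can instead take $F$ to be strongly convex and quadratic from $x_2$.*

**Proof.** Use Lemma 2 with $T=2$ and $p=m+1$, so that $K=m+2$. Put $\delta=(1-\rho)/(1+\rho)$, which by (3.1) equals $\min\{p/\kappa,\kappa^{-1/2}\}$. Lemma 1 gives the number of eigenvalues, and it bounds the condition number of $A$ by $\min\{p/\delta,\delta^{-2}\}\le\kappa$.

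We show that $x_k=\hat x_k$ for all $k$. In view of (2.12), assume that this is true up to some $k>K$. Let $l$ be any integer with $m+2\le l\le n$. The two lists

$$\bar s_{l-m-1},\ \bar g_{l-m},\dots,\bar g_l\qquad\text{and}\qquad \hat s_{k-m-1},\ \hat g_{k-m},\dots,\hat g_k$$

are orthogonal systems, the second because of (2.6). Corresponding lengths are in the ratio $\rho^{k-l}$. Hence there is an orthogonal matrix $U$ such that $\rho^{k-l}U$ takes the first list to the second. By (2.1) and (2.5), it also takes $\bar s_{l-j}$ to $\hat s_{k-j}$ for $0\le j\le m$.

Define $\Theta(x)=\hat x_k+\rho^{k-l}U(x-\bar x_l)$, and consider the quadratic $\rho^{2(k-l)}G\circ\Theta^{-1}$. Its conjugate gradient iterates from $\Theta(\bar x_1)$ are the points $\Theta(\bar x_j)$. Its window at iteration $l$ contains exactly the points, values and gradients that the method sees on $F$ at iteration $k$. Consistency therefore makes $d_k$ parallel to $\hat s_k$, so $x_{k+1}=\hat x_{k+1}$. If the iteration number is available and $k\le n$, we choose $l=k$. In both cases (3.2) follows from $F(\hat x_k)=f_k$. $\square$

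The restriction $m\le n-2$ is sharp. With window $n-1$ one can use (1.1) and (1.3), and restart along $-g_k$ whenever none of the steps in the window is a steepest descent step. This method is consistent, and it terminates on every function that is quadratic from some iterate. Thus a window can guarantee termination only when it is long enough to reproduce the usual count of $n$ iterations.

The rate is sharp too, apart from a constant factor in the number of iterations. For $\kappa\ge2$, Theorem 1 requires order $(\kappa/m+\sqrt\kappa)\log(1/\epsilon)$ iterations to reduce the error by a small factor $\epsilon$. To match this, let $m\ge2$ and $h=\lfloor m/2\rfloor$. Use (1.1) and (1.3), but restart along $-g_k$ unless $g_k$ is orthogonal to all the steps of the window, ignoring those that precede the latest steepest descent step.

A steepest descent step in the quadratic region begins an ordinary conjugate gradient calculation. Until one occurs, and for $k\ge T+h$, the point $x_{k+h}$ minimizes $\Phi$ on $x_k+\operatorname{span}\{s_{k-h},\dots,s_{k+h-1}\}$. This span contains $g_k,Ag_k,\dots,A^{h-1}g_k$, where $A=\nabla^2\Phi$. So every $h$ iterations do as well as $h$ properly started ones. The Chebyshev bound now shows that $O(m+(\kappa/m+\sqrt\kappa)\log(1/\epsilon))$ iterations suffice.

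Powell's algorithm is not covered by Theorem 1, because it retains $d_t$ and $y_t$. However, these vectors may give no warning, even when there is one large eigenvalue and all the others are equal.

**Theorem 2.** *Let $n\ge4$ and $0<\rho<1$. There are a smooth function $F$ and a starting point such that the algorithm (1.5)–(1.6) makes no restart in its first $n$ iterations, and (3.2) holds for $k\le n$. The function is quadratic from $x_3$, with the simple eigenvalue $(1+\rho)^2$ and with all other eigenvalues equal to $1-\rho$. It can be taken strongly convex if $\rho\le\rho_0$.*

**Proof.** Use Lemma 2 with $T=3$ and $p=2$. Equation (2.10) becomes

$$(z+1)\,(z^2-(1+\rho)z+1)=0,$$

which gives the stated eigenvalues. The vector $y_1=\bar y_1$ is orthogonal to $\bar s_2,\bar s_3,\bar s_4$, and hence to $V$. Therefore, while $t=1$ and $g_k=\hat g_k$, the last term of (1.5) is zero. Successive gradients are orthogonal, so (1.5) reduces to (2.5), and the left hand sides of both conditions (1.6) vanish. By induction the algorithm follows the points $\hat x_k$ $(k\ge2)$, and its first restart is caused by the count at iteration $n+1$. $\square$

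Powell claims only that an early restart is usual in such cases. Theorem 2 shows that this claim cannot be made into a guarantee.

## 4. Lower bounds on the delay

We now allow decisions to depend on the whole history of the calculation. Equation (2.12) shows that a consistent method cannot react before iteration $K+1$. The next lemma limits what it can do afterwards. For $0\le a<K$ put

$$W_a=\operatorname{span}\{\bar s_{K-a},\dots,\bar s_K\},$$

so that $W_p=V$. For a subspace $S$ and $h\ge1$ put

$$\mathcal K_h(S)=\sum_{i=0}^{h-1}A^i\bigl(S+\operatorname{span}\{\hat g_{K+1}\}\bigr).$$

**Lemma 3.** *Apply a consistent method to the function of Lemma 2, and suppose that*

$$d_k\in S+\operatorname{span}\{g_{K+1},\dots,g_k\},\qquad k>K. \tag{4.1}$$

*Then $x_{K+1+h}\in\hat x_{K+1}+\mathcal K_h(S)$ for $h\ge1$. Further, if $a+2h\le p$, then*

$$\Phi(x)\ge f_{K+1+h}\quad\text{for all }x\in\hat x_{K+1}+\mathcal K_h(W_a). \tag{4.2}$$

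**Proof.** The iterates after $x_T$ stay in $E$, so $g_k=\hat g_{K+1}+A(x_k-\hat x_{K+1})$ for $k>K$. The first statement follows by induction on $h$.

By (2.5), the vector $\hat g_{K+1}$ is a combination of $\hat s_K$ and $\hat s_{K+1}$. Repeated use of (2.7) therefore gives

$$\mathcal K_h(W_a)\subset\operatorname{span}\{\hat s_{K-a-h+1},\dots,\hat s_{K+h}\}.$$

These are $a+2h\le p$ consecutive steps, and their span contains $\hat x_{K+1+h}-\hat x_{K+1}$. Thus (4.2) follows from (2.8) with $k=K+1+h$. $\square$

We call a method a *restart procedure* if it has the following form. It uses (1.1), with either factor, until it first declares a restart. The test for doing so is arbitrary, except that it never declares a restart on a strictly convex quadratic. If the first restart is declared on iteration $l\ge2$, then each $d_k$ with $k\ge l$ is a linear combination of $d_{l-1}$ and $g_{l-1},g_l,\dots,g_k$. This allows restarts by steepest descent, by Beale's formula, by the projection matrix of [11, Section 3], and by Shanno's quasi-Newton formula [12].

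**Theorem 3.** *Let $q\ge1$, $n\ge2q$ and $0<\rho<1$. There are a smooth function $F$ and a starting point such that, for every consistent method, $F$ is quadratic from $x_2$ with $q$ eigenvalues and the delay is at least $2q$. For every restart procedure the delay is at least $3q-1$, and indeed*

$$F(x_{2+j})-F^*\ge\rho^{2j}\,[F(x_2)-F^*]>0,\qquad 0\le j\le3q-2. \tag{4.3}$$

*The function can be taken strongly convex if $\rho\le\rho_0$.*

**Proof.** Use Lemma 2 with $T=2$ and $p=2q-1$, so that $K=2q$. Lemma 1 gives $q$ eigenvalues. Equation (2.12) gives equality in (4.3) for $j\le2q-1$, for every consistent method.

A restart procedure declares no restart on the first $K$ iterations, because their data are those of $G$. Therefore (4.1) holds with $S=\operatorname{span}\{\bar s_K,\bar g_K\}=W_1$. Lemma 3, with $a=1$, gives $F(x_{K+1+h})\ge f_{K+1+h}$ for $1\le h\le q-1$. These are the remaining cases of (4.3). $\square$

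Since $\rho$ may be close to one, a restart procedure can make almost no progress for $3q-2$ iterations in a region where $q$ iterations would have found the solution.

One may hope to do better by preserving more information across the restart. We say that a method *stores $r$ vectors* if there are subspaces $S_k$, each determined by the data of the first $k$ iterates, such that

$$S_0=\{0\},\qquad d_k\in S_k\subset S_{k-1}+\operatorname{span}\{g_k\},\qquad \dim S_k\le r. \tag{4.4}$$

The coefficients of all linear combinations may depend on the whole history, and there is no limit on the storage of scalars. An old point $x_j$ can be retained through the vector $x_k-x_j$. The Fletcher–Reeves, Polak–Ribière and Powell algorithms have $r=1$, $2$ and $4$. Adding the current point and the incoming gradient gives the totals of three, four and six vectors that are reported in [11].

**Theorem 4.** *Let $r\ge1$, $b\ge2$ and $\nu\ge r$ be integers, and let $n\ge(r+1)b^\nu$. Consider any consistent method that stores $r$ vectors. For all but at most $r-1$ of the numbers $q=b,b^2,\dots,b^\nu$, there are a smooth strongly convex function $F$, a starting point and an index $T$, such that $F$ is quadratic from $x_T$ with $q$ eigenvalues and the delay is at least*

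$$(3-1/b)\,q. \tag{4.5}$$

**Proof.** The idea is to choose $T$ so that each stored vector either involves only very recent steps, or has a component outside $V$ that the method cannot remove in time.

Fix $\rho\le\rho_0$ and $K=2b^\nu\le n$. Apply the method to $G$ from $\bar x_1$, and let $S$ be the resulting space $S_K$. This space is fixed before $T$, $p$ and $A$ are chosen. Because $\bar s_K\in S$, the dimensions

$$\dim\,(S\cap W_{2b^i-1}),\qquad i=0,1,\dots,\nu,$$

form a nondecreasing sequence of integers between $1$ and $r$. It increases at most $r-1$ times. Let $q=b^i$, where $i\ge1$ is any index at which it does not increase, and put

$$p=2q-1,\qquad a=2q/b-1,\qquad T=K+1-p\ge2.$$

Then $V=W_p$, and

$$S\cap V\subset W_a. \tag{4.6}$$

By Lemma 1, the matrix (2.4) has $q$ distinct eigenvalues $\alpha_1,\dots,\alpha_q$ on $V$.

We now define $A$ on $V^\perp$. Let $P$ be the orthogonal projection onto $V^\perp$, and let $w_1,\dots,w_c$ be an orthonormal basis of $PS$. We have $c\le r-1$, because $P\bar s_K=0$. Since $\dim V^\perp=n-2q\ge cq$, there are mutually orthogonal $q$-dimensional subspaces $U_1,\dots,U_c$ of $V^\perp$ with $w_j\in U_j$. On $U_j$ let $A$ have the eigenvalues $\alpha_1,\dots,\alpha_q$, with orthonormal eigenvectors none of which is orthogonal to $w_j$. On the rest of $V^\perp$ let $A=\alpha_1I$. Then $A$ has just $q$ distinct eigenvalues. Because a Vandermonde matrix with distinct nodes is nonsingular, the vectors

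$$A^iw_j,\qquad 0\le i<q,\quad 1\le j\le c, \tag{4.7}$$

are linearly independent.

Let $F$ be the strongly convex function of Lemma 2. Its first $K$ sets of data agree with those of $G$. Hence $S_K=S$ for $F$ also, and (4.4) implies (4.1). Suppose that $x_{K+1+h}=x^*$ for some $h$ with $1\le h\le q-q/b$. By Lemma 3,

$$x^*-\hat x_{K+1}=\sum_{i=0}^{h-1}A^i(z_i+\xi_i\hat g_{K+1})$$

for some vectors $z_i\in S$ and numbers $\xi_i$. The left hand side and $\hat g_{K+1}$ are in $V$, and $P$ commutes with $A$. Therefore $\sum_iA^iPz_i=0$. The independence of the vectors (4.7) gives $Pz_i=0$ for every $i$, so $z_i\in W_a$ by (4.6).

Since $a+2h\le p$, inequality (4.2) now gives $\Phi(x^*)>0$, which is a contradiction. The points $x_T,\dots,x_{K+1}$ are not optimal either, by (2.12). Thus the delay is at least $p+(q-q/b)+1$, which is the number (4.5). $\square$

Taking $\nu=r$ and $b$ large, we see that a consistent method needs order $\log n$ vectors at least, if it is to guarantee a delay of $\gamma q$ for all $q$, where $\gamma$ is any constant less than three.

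## 5. A procedure that attains the bound

The bound of Theorem 3 can be achieved with steepest descent restarts. The main change to (1.6) is that, in the second condition, the search direction is multiplied by the gradient of the latest restart instead of by the current gradient.

Choose a tolerance $0\le\tau<1$. Set $t=1$ and $d_1=-g_1$. For $k\ge2$, calculate $d_k$ from (1.1) and (1.3), and accept it if

$$|g_{k-1}^Tg_k|\le\tau\|g_k\|^2,\qquad \bigl|\,d_k^Tg_t+\|g_k\|^2\bigr|\le\tau\|g_k\|^2. \tag{5.1}$$

Otherwise restart by setting $t=k$ and $d_k=-g_k$. There is no count of iterations. Equations (1.4) show that this is a restart procedure in the sense of Section 4. It needs one vector more than the Polak–Ribière method, and one fewer than Powell's algorithm.

**Theorem 5.** *Let $F$ be quadratic from the iterate $x_T$ of this procedure, with $q$ eigenvalues. If $\tau=0$, the delay is at most $3q-1$. If $0<\tau<1$, the delay is bounded by a number that depends only on $\tau$ and the $q$ eigenvalues, and not on $n$, on $T$, or on the form of $F$ elsewhere.*

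**Proof.** Let $A$ and $x^*$ now denote the matrix and the minimizer of the given quadratic. We regard the first iteration as a restart. After a restart on an iteration $k\ge T$, equations (1.4) apply, so no further restart occurs and at most $q$ iterations remain. Suppose therefore that the iterations $T,\dots,T+N$ have nonzero gradients and include no restart. Then $t<T$ is fixed on these iterations, and it is sufficient to bound $N$.

First let $\tau=0$, and suppose that $N=2q-1$. For $t<k\le T+N$, the first condition of (5.1) gives $\beta_k$ the value (1.2). Also $d_k^Tg_t=-\|g_k\|^2$ for $t\le k\le T+N$. Hence

$$g_k^Tg_t=(\beta_kd_{k-1}-d_k)^Tg_t=0,\qquad t<k\le T+N. \tag{5.2}$$

For $k\ge T$ we have $Ad_k=(g_{k+1}-g_k)/\lambda_k$. So (1.1) shows that $Ag_k$ is a combination of $g_{k-1},g_k,g_{k+1}$ when $T<k<T+N$. Taking $c=T+q-1$, we find by induction that

$$A^id_c\in\operatorname{span}\{g_{c-i+1},\dots,g_{c+i}\},\qquad 1\le i\le q.$$

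The minimal polynomial of $A$ has degree $q$ and a nonzero constant term, so $d_c$ is a combination of $Ad_c,\dots,A^qd_c$. It follows from (5.2) that $d_c^Tg_t=0$, which contradicts $d_c^Tg_t=-\|g_c\|^2$. Thus a restart or a zero gradient occurs by iteration $T+2q-1$, and the delay is at most $3q-1$.

Now let $0<\tau<1$. We may assume $N>2q+1$. Since $d_{k-1}^Ty_{k-1}=\|g_{k-1}\|^2$, the factor (1.3) gives $d_k^TAd_{k-1}=0$ for $T<k\le T+N$. For these $k$ the gradient $g_{k+1}$ is orthogonal to $d_{k-1}$ and $d_k$, and hence to $g_k$. Each of these iterations therefore does at least as well as a steepest descent step. If $\kappa$ is the condition number of $A$, we obtain

$$\|g_l\|^2\le\kappa(1-1/\kappa)^{l-k}\|g_k\|^2,\qquad T<k<l\le T+N. \tag{5.3}$$

Moreover, for $T+2\le k\le T+N$, the factor $\beta_k$ has the value (1.2), and conjugacy gives

$$\frac1{\lambda_k}+\frac{\beta_k}{\lambda_{k-1}}=\frac{g_k^TAg_k}{\|g_k\|^2}\le\|A\|. \tag{5.4}$$

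Put $v_k=d_k/\|g_k\|^2$. For $T+2\le k<T+N$ we have

$$v_{k-1}-v_k=\frac{g_k}{\|g_k\|^2},\qquad Av_k=\frac1{\lambda_k}(v_k-v_{k-1})-\frac{\beta_{k+1}}{\lambda_k}(v_{k+1}-v_k). \tag{5.5}$$

The second condition of (5.1) gives $|g_t^Tv_k|\le2$. By (5.4), (5.5) and induction on $i$,

$$|g_t^TA^iv_k|\le2(4\|A\|)^i,\qquad T+1+i\le k\le T+N-i.$$

The matrix $A^{-1}$ is a polynomial in $A$ of degree $q-1$, whose coefficients depend only on the eigenvalues. Hence, writing $l=T+N-q$, the numbers $\psi_k=g_t^TA^{-1}v_k$ satisfy

$$|\psi_k|\le C,\qquad T+q\le k\le l, \tag{5.6}$$

where $C$ depends only on the eigenvalues.

On the other hand, the first part of (5.5) gives

$$\psi_{k-1}-\psi_k=g_t^T(x_k-x^*)/\|g_k\|^2.$$

In particular $g_t^T(x_l-x^*)\ge-2C\|g_l\|^2$. For $T+q<k<l$, conditions (5.1) and (5.4) imply

$$g_t^T(x_k-x_l)=-\sum_{j=k}^{l-1}\lambda_j\,g_t^Td_j\ge(1-\tau)\lambda_k\|g_k\|^2\ge\frac{1-\tau}{\|A\|}\,\|g_k\|^2.$$

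Therefore

$$\psi_{k-1}-\psi_k\ge\frac{1-\tau}{\|A\|}-2C\,\frac{\|g_l\|^2}{\|g_k\|^2}.$$

We sum over these $N-2q-1$ values of $k$, and use (5.3) and (5.6), to obtain

$$(N-2q-1)(1-\tau)\le2C\|A\|(1+\kappa^2).$$

This is the required bound on $N$. $\square$

Theorems 3 and 5 show that, for $n\ge2q$, the best delay that a restart procedure can guarantee is exactly $3q-1$. Theorem 4 shows that three is still the best factor, uniformly in $n$, among all consistent methods that store a bounded number of vectors. In this worst-case sense, retaining second derivative information across a restart cannot improve the leading term.

Some limitations should be stated. The choice $\tau=0$ serves only to establish the exact bound. A positive tolerance would be needed in practice, and we have not tested the procedure numerically. Theorem 4 concerns exact termination, whereas Theorems 1–3 also bound the error from below, and the examples with $\rho$ close to one are not asserted to be convex outside the quadratic region. Finally, for consistent methods with unlimited storage we have proved only that the best guarantee lies between $2q$ and $3q-1$.

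## References

[1] E.M.L. Beale, "A derivation of conjugate gradients", in: F.A. Lootsma, ed., *Numerical methods for nonlinear optimization* (Academic Press, London, 1972) pp. 39–43.

[2] H.P. Crowder and P. Wolfe, "Linear convergence of the conjugate gradient method", *IBM Journal of Research and Development* 16 (1972) 431–433.

[3] Y.H. Dai and Y. Yuan, "Convergence properties of Beale–Powell restart algorithm", *Science in China, Series A* 41 (1998) 1142–1150.

[4] W.W. Hager and H. Zhang, "The limited memory conjugate gradient method", *SIAM Journal on Optimization* 23 (2013) 2150–2168.

[5] M.R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems", *Journal of Research of the National Bureau of Standards* 49 (1952) 409–436.

[6] S. Karimi and S. Vavasis, "Detecting and correcting the loss of independence in nonlinear conjugate gradient", arXiv:1202.1479 (2012).

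[7] T.G. Kolda, D.P. O'Leary and L. Nazareth, "BFGS with update skipping and varying memory", *SIAM Journal on Optimization* 8 (1998) 1060–1083.

[8] I. Kuruzov, I. Dorofeev and A. Gasnikov, "Forgetting matters: when subspace optimization accelerates without the strong convexity parameter", arXiv:2611.00727 (2026).

[9] J. Nocedal, "Updating quasi-Newton matrices with limited storage", *Mathematics of Computation* 35 (1980) 773–782.

[10] M.J.D. Powell, "Some convergence properties of the conjugate gradient method", *Mathematical Programming* 11 (1976) 42–49.

[11] M.J.D. Powell, "Restart procedures for the conjugate gradient method", *Mathematical Programming* 12 (1977) 241–254.

[12] D.F. Shanno, "Conjugate gradient methods with inexact searches", *Mathematics of Operations Research* 3 (1978) 244–256.
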